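\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bE}{\overline{\mathbb{E}}}
\newcommand{\bV}{\overline{V}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\piG}{\pi^{\mathrm{G}}}
\newcommand{\Solve}{\mathsf{Solve}}
\newcommand{\Design}{\mathsf{Design}}
\newcommand{\Fit}{\mathsf{Fit}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
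\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\title{Deployment-Efficient Reinforcement Learning without Reachability:\\
Sharp Trade-offs and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many trajectories are needed to find an $\epsilon$-optimal policy in a linear MDP with dimension $d$ and horizon $H$ when only $K$ policies can be deployed, each for $N$ episodes. We give a polynomial-time algorithm that works for every $K\ge2$ and needs no reachability assumption. Up to a term of order $1/\epsilon$, it uses $\tO(d^2H^3/\epsilon^2)$ trajectories when the reward is given, which is minimax optimal, and $\tO(d^2H^{7/2}/\epsilon^2)$ trajectories in the reward-free setting. The second rate improves on the best bound known even for fully adaptive algorithms. With $K=H$ the lower-order term is $\tO(d^9H^9/\epsilon)$, whereas the previous $H$-deployment bound without reachability scales as $\epsilon^{-5}$. For smaller $K$ the lower-order term grows as $d^{O(H/K)}$, and such growth is necessary. As a consequence, for a wide range of batch sizes the optimal number of deployments is $(1+o(1))H\log d/\log N$.
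\end{abstract}

\section{Introduction}

When every new policy must be reviewed before it is put to use, a learner can afford many episodes but few rounds of interaction. \citet{huang} formalized this situation as deployment-efficient reinforcement learning (DE-RL), in which the learner deploys $K$ policies and collects $N$ trajectories from each. For linear MDPs they proved that $K=\Omega(H/\lceil\log_d(NH)\rceil)$ is necessary. Their main upper bound for arbitrary policies (their Theorem 4.4) is a reward-free algorithm with $K=H$. It needs
\[
\tO\Big(\frac{d^3H^5}{\epsilon^2\nu_{\min}^2}+\frac{d^7H^3}{\nu_{\min}^{14}}\Big)
\]
trajectories in total, where the reachability coefficient $\nu_{\min}$ can be arbitrarily small. Later work improved the rate under a similar assumption \citep{qiao}, or removed the assumption at the price of an $\epsilon^{-5}$ rate \citep{zhang25}. Both papers use $H$ deployments. This leaves two questions.
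\begin{center}
\emph{Q1: Does a limit on deployments increase the leading term of the sample complexity?}\\
\emph{Q2: Exactly how many deployments does a given batch size require?}
\end{center}

Our first contribution (Section~\ref{sec:lower}) is to set the benchmark for these questions. Adapting known hard instances, we show that $KN$ must be at least of order $d^2H^3/\epsilon^2+(d-1)^{\lfloor(H-4)/K\rfloor}/\epsilon$.

Our second and main contribution (Section~\ref{sec:upper}) is an algorithm whose guarantee has the same two-term form. It explores $L$ layers per deployment, for any chosen $L$, and the resulting factor $d^L$ multiplies only $1/\epsilon$. For a given reward the leading term is $\tO(d^2H^3/\epsilon^2)$ for every $K\ge2$. In this setting the answer to Q1 is therefore no, up to logarithms. In the reward-free setting the leading term is $\tO(d^2H^{7/2}/\epsilon^2)$, which is within $\sqrt H$ of the lower bound.

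Finally, the exponents of $d$ in the upper and lower bounds agree asymptotically. This answers Q2, including the leading constant, in the regime of Corollary~\ref{cor:exact}.

\subsection{Closely Related Works}

Table~\ref{tab} lists the closest guarantees. \citet{qiao} obtain the optimal dependence on $d$ and $\epsilon$ with $H$ deployments. They need an explorability coefficient $\lambda^\star>0$, and their algorithm is not computationally efficient. \citet{zhang25} were the first to remove such coefficients. With the same number of deployments, our reward-free bound is no larger than theirs in any regime, up to logarithms. Without a limit on deployments, the best reward-free rate we know of is $\tO(d^2H^4/\epsilon^2)$, due to \citet{hu}, who also prove an $\Omega(d^2H^3/\epsilon^2)$ lower bound. For tabular MDPs, \citet{barnea} give an $H$-deployment algorithm with $N=\tO(S^6AH^6/\epsilon^2)$ and show that $N=\Omega(A^{H/K}/K)$ is necessary. The origins of the techniques we use are described in Appendix~\ref{app:related}.

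\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
Method & Reward-free & Deployments & Total trajectories\\
\midrule
\citet{wagenmaker} & yes & unrestricted & $d^2H^5/\epsilon^2$\\
\citet{hu} & yes & unrestricted & $d^2H^4/\epsilon^2$\\
\citet{huang} & yes & $H$ & $d^3H^5/(\epsilon\nu_{\min})^2+d^7H^3/\nu_{\min}^{14}$\\
\citet{qiao} & yes & $H$ & $d^2H^5/\epsilon^2+d^9H^3/(\lambda^\star)^4$\\
\citet{zhang25} & yes & $H$ & $d^9H^{15}/\epsilon^5$\\
\midrule
Theorem~\ref{thm:main}(a) & yes & $H$ & $d^2H^{7/2}/\epsilon^2+d^9H^9/\epsilon$\\
Theorem~\ref{thm:main}(a) & yes & any $K\ge2$ & $d^2H^{7/2}/\epsilon^2+Kd^{L+7}H^8/\epsilon$\\
Theorem~\ref{thm:main}(b) & no & any $K\ge2$ & $d^2H^{3}/\epsilon^2+Kd^{L+7}H^8/\epsilon$\\
\bottomrule
\end{tabular}
\caption{Upper bounds for linear MDPs, without logarithms. The first two rows show leading terms. The bound of \citet{zhang25} is quoted as reported by \citet{barnea}. In the last two rows $L=\lceil(H-1)/\lfloor K/2\rfloor\rceil$.}
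\label{tab}
\end{table}

\section{Preliminaries}

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. The norm $\|\cdot\|$ is the Euclidean or the operator norm, and $\clip_{[0,u]}$ is the projection onto $[0,u]$. The symbol $\lesssim$ hides absolute constants. We assume $d,H\ge2$ and $\epsilon,\delta\in(0,1)$. We put $\iota=\log(dHKN/(\epsilon\delta))$, and $\tO$ hides powers of $\iota$.

\subsection{Episodic Reinforcement Learning}
The MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$ and transition kernels $P_h$. We write $P_hF(s,a)$ and $\Var_hF(s,a)$ for the mean and variance of $F(s')$ under $s'\sim P_h(\cdot|s,a)$. As in Appendix E of \citet{huang}, the initial state $s_1$ is fixed. A random initial state is covered by adding one layer and one feature coordinate. Policies may be randomized and history dependent. For a reward $r$, the value of $\pi$ is $V_1^\pi(s_1;r)=\EE_\pi\sum_{h=1}^Hr_h(s_h,a_h)$, and $V_h^*(\cdot;r)$ is the optimal value function at layer $h$. A policy is $\epsilon$-optimal if its value is at least $V_1^*(s_1;r)-\epsilon$.

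\subsection{Linear MDP Setting}
We use the model of \citet{jin} in the following form.
\begin{assumption}[Linear MDP]\label{ass}
A feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$ is known. For every $h$ and every bounded measurable $F$ we have $P_hF=\phi^\top w_h(F)$, where $w_h(F)=\int F\,d\mu_h$ and $\|w_h(F)\|\le\sqrt d\,\|F\|_\infty$.
\end{assumption}
Taking $F=1$ shows that $\phi$ never vanishes. We abbreviate $\phi_h=\phi(s_h,a_h)$. A reward is \emph{admissible} if $r_h=\phi^\top\theta_h\in[0,1]$ and $\|\theta_h\|\le\sqrt d$ for all $h$.

\subsection{DE-RL with a Sample Budget}
\begin{definition}
A \emph{$(K,N)$-algorithm} deploys at most $K$ policies in turn. It chooses each policy from the earlier data and runs it for $N$ independent episodes, with $N$ fixed in advance. In the \emph{given-reward} setting it knows an admissible reward $r$, and must output an $\epsilon$-optimal policy with probability at least $1-\delta$. In the \emph{reward-free} setting it explores without a reward. With probability at least $1-\delta$ it must then return an $\epsilon$-optimal policy for all admissible rewards simultaneously.
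\end{definition}

\section{Lower Bounds for Deployments and Samples}\label{sec:lower}

The following bounds are proved in Appendix~\ref{app:lower}. They hold for a given reward, and hence also in the reward-free setting.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $d\ge4$ and $H\ge5$, and suppose that a $(K,N)$-algorithm succeeds on every linear MDP.
\begin{enumerate}
\item[(a)] If $\epsilon\le1/4$ and $\delta\le1/2$, then $KN\ge(d-1)^{\lfloor(H-4)/K\rfloor}/(16\epsilon)$.
\item[(b)] If $\epsilon\le1/400$ and $\delta\le1/8$, then $KN\gtrsim d^2H^3/\epsilon^2$.
\end{enumerate}
\end{theorem}

Part (a) is the combination lock of \citet{huang} and \citet{barnea}, placed behind a gate that opens with probability $4\epsilon$. Part (b) uses the instance of \citet{zhou}. Together they suggest that \emph{reaching} the relevant states should cost about $d^{H/K}/\epsilon$, while \emph{estimating} values should cost $d^2H^3/\epsilon^2$ whatever $K$ is.

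\section{Towards Optimal Deployment and Sample Efficiency}\label{sec:upper}

\noindent\textbf{A block-by-block strategy.}
We separate the two tasks by writing $K=K_1+K_2$ with $K_1,K_2\ge1$. Let $L=\lceil(H-1)/K_1\rceil$. Block $k$ consists of the layers $h\in[H-1]$ with $(k-1)L<h\le kL$. The first phase spends one deployment on each nonempty block. The second phase deploys a single mixture policy $K_2$ times and collects $n=K_2N$ trajectories. The parameters are
\begin{equation}\label{eq:par}
R=\Big\lceil\frac{48H^3}{\epsilon}\Big\rceil,\qquad
\lambda=\frac1{4dN^2},\qquad
T=\lceil c_TdH\iota\rceil,\qquad
\gamma=\frac1{20dT},
\end{equation}
where $c_T$ is a large absolute constant.

\subsection{Exploration Designs from Offline Data}

\paragraph{Exploring inside a block}
Put $D=(1+1/H)d$. For each state $s$ there is an action distribution $\piG(s)$ with
\begin{equation}\label{eq:G}
\max_a(\phi(s,a)^\top v)^2\le D\,\EE_{a\sim\piG(s)}(\phi(s,a)^\top v)^2\qquad\text{for all }v\in\mathbb R^d.
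\end{equation}
This is an approximate G-optimal design \citep{kw}, and it can be computed in time polynomial in $d$, $H$ and $|\mathcal A|$ \citep{khachiyan}. Bounding one factor of the square on the right by the maximum gives
\begin{equation}\label{eq:G1}
\max_a|\phi(s,a)^\top v|\le D\,\EE_{a\sim\piG(s)}|\phi(s,a)^\top v|.
\end{equation}

\paragraph{Truncation}
The algorithm builds functions $\kappa_h:\mathcal S\to\{0,1\}$. They are identically $1$ except at the last layer of a block. In the \emph{truncated MDP}, the episode ends after layer $h$ if $\kappa_h(s_h)=0$. Put $\chi_h=\prod_{j<h}\kappa_j(s_j)$. For a function $f$ evaluated at layer $h$, put $\bE_\pi f=\EE_\pi[\chi_hf(s_h,a_h)]$. For a reward sequence $f$, let $\bV_h^\pi$ and $\bV_h^*$ be the truncated value functions, and let $\bV^\pi(f)$ and $\bV^*(f)$ be their values at $s_1$. The truncation is bookkeeping only and does not change the environment.

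\paragraph{An offline solver}
Appendix~\ref{app:alg} defines a routine $\Solve$ that runs fitted value iteration on first-phase data. For rewards $f_h\in[0,R]$, the call $\Solve(f)$ returns an estimate of $\bV^*(f)$ and a deterministic policy. The call $\Solve(f,\pi)$ returns an estimate of $\bV^\pi(f)$.

\paragraph{The design routine}
Algorithm~\ref{alg:design} grows one matrix $A_h$ per layer. It stops when the normalized features $A_h^{-1/2}\phi$ are small under every policy. Their size is measured by $g(x)=x^2\omega(x)\le R$, where the profile $\omega$ is one of
\[
\omega_1(x)=\min\Big\{\frac1x,\frac R{x^2}\Big\},\qquad
\omega_2(x)=\min\Big\{1+\min\Big\{\sqrt H,\frac{H^{-1/4}}x\Big\},\ \frac R{x^2}\Big\}.
\]

\begin{algorithm}[ht]
\caption{$\Design(J,\omega)$, optionally with thresholds $\vartheta_h(\cdot)$}\label{alg:design}
$A_h\gets\lambda I$ for $h\in J$\;
\For{$\tau=1,2,\dots,T$}{
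For $h\in J$ put $A_{\tau,h}=A_h$, $z=A_h^{-1/2}\phi$, $G_h=\omega(\|z\|)zz^\top$ and $f_h=\tr G_h=g(\|z\|)$. Put $f_h=0$ for $h\notin J$\;
$(v_\tau,\pi_\tau)\gets\Solve(f)$\;
\lIf{$v_\tau\le2$}{\Return $t=\tau-1$, $(A_h)_{h\in J}$ and the records of rounds $1,\dots,t$}
For $h\in J$ and each $u\in\{e_i\}\cup\{(e_i+e_j)/\sqrt2:i<j\}$, estimate $\bE_{\pi_\tau}[u^\top G_hu]$ by $\Solve(\cdot,\pi_\tau)$. Let $\widehat G_h$ be the symmetric matrix with these quadratic forms\;
$J_\tau\gets J$, or $J_\tau\gets\{h\in J:\tr\widehat G_h/v_\tau\ge\vartheta_h(\pi_\tau)\}$ if thresholds are supplied\;
For $h\in J_\tau$ set $A_h\gets A_h+A_h^{1/2}(\widehat G_h/v_\tau+5d\gamma I)A_h^{1/2}$ and round its entries to $\gamma\lambda\mathbb Z$\;
}
\end{algorithm}

Thresholds are used only when the reward $r$ is given. Let $V_h^{\rm ref}$ be the value functions computed by $\Solve(r)$. Let $\widehat y_h(\pi)$ be the output of $\Solve(\cdot,\pi)$ for the reward $\max\{H-V_h^{\rm ref}(s),0\}^2$ placed at layer $h$. We set
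\begin{equation}\label{eq:thr}
\vartheta_h(\pi)=\frac{\widehat y_{h+1}(\pi)-\widehat y_h(\pi)+2H}{12H^2}.
\end{equation}
This bounds the share of the total variance that $\pi$ incurs at layer $h$. A policy is thus used at a layer only if its share of information there is at least its share of variance.

\subsection{Deployment-Efficient RL with Any Number of Deployments}

\begin{algorithm}[ht]
\caption{Block-by-block exploration}\label{alg:main}
Deploy $\piG$ and store the transitions of block $1$\;
\For{$k=1,2,\dots$ while $kL<H-1$}{
Run $\Design(\{kL\},\omega_1)$ to get $A_{kL}$ and $\pi_1,\dots,\pi_t$\;
$\kappa_{kL}(s)\gets\one\{\max_a\|\phi(s,a)\|_{A_{kL}^{-1}}\le R\}$\;
Deploy the policy that draws $\tau\in[t]$ uniformly, follows $\pi_\tau$ through layer $kL$, and then follows $\piG$. Store the transitions of block $k+1$\;
}
Reward-free: run $\Design([H-1],\omega_2)$. Given reward: run $\Design([H-1],\omega_1)$ with thresholds \eqref{eq:thr}\label{line:final}\;
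Deploy the uniform mixture of the resulting $\pi_1,\dots,\pi_t$ for $K_2$ rounds, recording the index $\tau$ of each episode\;
\end{algorithm}

Algorithm~\ref{alg:main} is the exploration procedure. Planning uses its $n$ second-phase episodes and the records from line~\ref{line:final}. An episode with index $\tau$ receives the weight
\begin{equation}\label{eq:W}
W_h=\one\{h\in J_\tau\}\,\chi_h\,\omega\big(\|\phi_h\|_{A_{\tau,h}^{-1}}\big)/v_\tau
\end{equation}
at layer $h$. If a design returns $t=0$, we deploy $\piG$ in place of the mixture and use zero weights. Given $r$, set $\hQ_H=r_H$ and $\hV_h=\max_a\hQ_h(\cdot,a)$, and compute for $h=H-1,\dots,1$
\begin{equation}\label{eq:plan}
\begin{gathered}
\Lambda_h=\lambda I+\frac tn\sum_{i=1}^nW_h^i\phi_h^i(\phi_h^i)^\top,\qquad
\hw_h=\Lambda_h^{-1}\,\frac tn\sum_{i=1}^nW_h^i\phi_h^i\,\hV_{h+1}(s_{h+1}^i),\\
\hQ_h=r_h+\clip_{[0,H-h]}(\phi^\top\hw_h).
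\end{gathered}
\end{equation}
The output is the greedy policy of $\hQ$.

\begin{theorem}[Main theorem]\label{thm:main}
There is an absolute constant $c$ such that the following holds under Assumption~\ref{ass}. Let $K=K_1+K_2$ and $L=\lceil(H-1)/K_1\rceil$, and suppose that
\begin{equation}\label{eq:burn}
N\ge c\,d^{L+7}H^8\iota^4/\epsilon.
\end{equation}
\begin{enumerate}
\item[(a)] If $K_2N\ge c\,d^2H^{7/2}\iota^4/\epsilon^2$, then with probability at least $1-\delta$ the reward-free version of Algorithm~\ref{alg:main}, followed by \eqref{eq:plan}, returns an $\epsilon$-optimal policy for every admissible reward.
\item[(b)] If $K_2N\ge c\,d^2H^3\iota^3/\epsilon^2$, then with probability at least $1-\delta$ the given-reward version returns an $\epsilon$-optimal policy.
\end{enumerate}
Both versions are $(K,N)$-algorithms and use $\mathrm{poly}(d,H,K,N,|\mathcal A|)$ real arithmetic operations.
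\end{theorem}

The entries of Table~\ref{tab} follow by taking $K_1=\lfloor K/2\rfloor$. For $K=H$ this gives $L\le2$. Taking $K_2=1$ shows that, for every fixed $L$, polynomial batches suffice for $\lceil(H-1)/L\rceil+1$ deployments. Letting $L$ grow gives the following.

\begin{corollary}[Sharp deployment complexity]\label{cor:exact}
In either setting, let $K^*$ be the least $K$ for which some $(K,N)$-algorithm succeeds on all linear MDPs. Suppose that $\epsilon\le1/4$, $\delta\le1/2$, $d\to\infty$, $\log(dH/(\epsilon\delta))=o(\log N)$ and $\log N=o(H\log d)$. Then
\[
K^*=(1+o(1))\,\frac{H\log d}{\log N}.
\]
\end{corollary}

\paragraph{Proof Sketch}
The full proofs are in Appendices~\ref{app:first} and~\ref{app:second}. Let $\nu_h$ be the law of $s_h$ under the deployment that supplies the data for layer $h$. Put
\[
\Gamma=d\log\frac{(T+2)^2}{\lambda}\lesssim d\iota,\qquad C=24\,\Gamma D^{L-1}\lesssim d^L\iota.
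\]
The first phase maintains the following invariant.

\begin{condition}[Induction condition]\label{cond}
For every layer $h$ whose data have been stored, every policy $\pi$ and every $F:\mathcal S\to[0,1]$,
\[
\bE_\pi F(s_h)\le C\,(\EE_{\nu_h}F+1/N).
\]
\end{condition}

Under this condition, regression with a logarithmic loss gives $\Solve$ a small \emph{relative} error from a number of samples that is linear in the reward range $R$. This is why \eqref{eq:burn} is linear in $1/\epsilon$. Relative accuracy is all that $\Design$ needs, because it works in the coordinates of its current matrix. No lower bound on eigenvalues, and hence no reachability coefficient, is required. The profile $\omega_1$ controls $\EE|\phi^\top w|$ for all $w$. Transition probabilities are nonnegative linear functions of $\phi$, so this restores the condition at the start of the next block. Each further layer of the block costs a factor $D$.

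In the second phase, $\omega_1$ makes every weighted normalized feature have norm at most one. The regression noise is then governed by the variance of $V^*$ under the \emph{deployed} policies, which sums to at most $H^2$ along an episode. For a given reward, the thresholds spread this budget evenly over the layers, and the rate $H^3$ follows. In the reward-free setting we split $\omega_2$ into a least-squares part and a bounded part. We control the bounded part for all layers and rewards at once by chaining. This works because the \emph{whole sequence} $(V_1^*,\dots,V_H^*)$ has metric entropy only $\tO(dH/u)$ at scale $u$. The factor $H^{-1/4}$ balances the two parts.

\section{Conclusion and Future Work}

For linear MDPs with a given reward, any budget of $K\ge2$ deployments affects only the $1/\epsilon$ term of the sample complexity, up to logarithms, and the effect is exponential in $H/K$. Two questions remain open.

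\paragraph{The reward-free horizon exponent}
Our upper bound has $H^{7/2}$ and the lower bound has $H^3$. We do not know the correct exponent, even with unrestricted deployments.

\paragraph{The lower-order term}
The factor $d^7H^8$ in \eqref{eq:burn} has not been optimized and is not matched by Theorem~\ref{thm:lower}. Reducing it would widen the range of $\epsilon$ in which the leading term dominates.

\begin{thebibliography}{99}\small
\bibitem[Ayoub et~al.(2024)]{ayoub} A.~Ayoub et al. Switching the loss reduces the cost in batch reinforcement learning. \emph{ICML}, 2024.
\bibitem[Azar et~al.(2017)]{azar} M.~G. Azar, I.~Osband, R.~Munos. Minimax regret bounds for reinforcement learning. \emph{ICML}, 2017.
\bibitem[Barnea et~al.(2026)]{barnea} I.~Barnea, O.~Levy, Y.~Mansour. The horizon threshold in cooperative multi-agent reward-free exploration. arXiv:2602.01453, 2026.
\bibitem[Bousquet(2002)]{bousquet} O.~Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math.}, 334, 2002.
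\bibitem[Cohen and Peng(2015)]{cohen} M.~B. Cohen, R.~Peng. $\ell_p$ row sampling by Lewis weights. \emph{STOC}, 2015.
\bibitem[Foster and Krishnamurthy(2021)]{foster} D.~J. Foster, A.~Krishnamurthy. Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. \emph{NeurIPS}, 2021.
\bibitem[Hu et~al.(2023)]{hu} P.~Hu, Y.~Chen, L.~Huang. Towards minimax optimal reward-free reinforcement learning in linear MDPs. \emph{ICLR}, 2023.
\bibitem[Huang et~al.(2022)]{huang} J.~Huang, J.~Chen, L.~Zhao, T.~Qin, N.~Jiang, T.-Y. Liu. Towards deployment-efficient reinforcement learning: Lower bound and optimality. \emph{ICLR}, 2022.
\bibitem[Jin et~al.(2020)]{jin} C.~Jin, Z.~Yang, Z.~Wang, M.~I. Jordan. Provably efficient reinforcement learning with linear function approximation. \emph{COLT}, 2020.
\bibitem[Khachiyan(1996)]{khachiyan} L.~Khachiyan. Rounding of polytopes in the real number model of computation. \emph{Math. Oper. Res.}, 21, 1996.
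\bibitem[Kiefer and Wolfowitz(1960)]{kw} J.~Kiefer, J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.}, 12, 1960.
\bibitem[Li et~al.(2023)]{li} G.~Li, Y.~Yan, Y.~Chen, J.~Fan. Minimax-optimal reward-agnostic exploration in reinforcement learning. arXiv:2304.07278, 2023.
\bibitem[Mhammedi et~al.(2023)]{mhammedi} Z.~Mhammedi, A.~Block, D.~J. Foster, A.~Rakhlin. Efficient model-free exploration in low-rank MDPs. \emph{NeurIPS}, 2023.
\bibitem[Qiao and Wang(2023)]{qiao} D.~Qiao, Y.-X. Wang. Near-optimal deployment efficiency in reward-free reinforcement learning with linear function approximation. \emph{ICLR}, 2023.
\bibitem[Tropp(2015)]{tropp} J.~A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8, 2015.
\bibitem[Tsybakov(2009)]{tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
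\bibitem[Wagenmaker et~al.(2022)]{wagenmaker} A.~Wagenmaker, Y.~Chen, M.~Simchowitz, S.~S. Du, K.~Jamieson. Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. \emph{ICML}, 2022.
\bibitem[Zhang et~al.(2022)]{zhang22} Z.~Zhang, Y.~Jiang, Y.~Zhou, X.~Ji. Near-optimal regret bounds for multi-batch reinforcement learning. \emph{NeurIPS}, 2022.
\bibitem[Zhang et~al.(2024)]{zhang24} Z.~Zhang, J.~D. Lee, Y.~Chen, S.~S. Du. Horizon-free regret for linear Markov decision processes. \emph{ICLR}, 2024.
\bibitem[Zhang et~al.(2025)]{zhang25} Z.~Zhang, Y.~Chen, J.~D. Lee, S.~S. Du, L.~F. Yang, R.~Wang. Deployment efficient reward-free exploration with linear function approximation. \emph{NeurIPS}, 2025.
\bibitem[Zhou et~al.(2021)]{zhou} D.~Zhou, Q.~Gu, C.~Szepesv\'ari. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. \emph{COLT}, 2021.
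\end{thebibliography}

\appendix

\section{Extended Related Work}\label{app:related}

\paragraph{Exploration with few rounds}
Three ideas come from \citet{huang}: advancing through the layers in order, estimating covariance entries by policy evaluation, and discretizing to allow a union bound. Offline experimental design and planning without bonuses appear in \citet{qiao}. Truncating rarely reached states is a standard device; see \citet{mhammedi}, \citet{zhang25} and \citet{barnea}. \citet{mhammedi} also turn coverage of features into coverage of next states. In tabular MDPs, a coarse phase followed by a refined design is used by \citet{zhang22} and \citet{li}, and the latter design one mixture for all layers.

\paragraph{Statistical tools}
The profile $\omega_1$ is a truncated form of $\ell_1$ Lewis weights \citep{cohen}. First-order bounds from logarithmic losses are due to \citet{foster} for bandits and \citet{ayoub} for fitted Q-iteration. Total-variance bounds and the decomposition $\hV=V^*+(\hV-V^*)$ follow \citet{azar}. The slow change of $V_h^*$ in $h$ was exploited in a different setting by \citet{zhang24}.

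To our knowledge, the new ingredients are the reweighted design driven by a relative-error solver, its use on blocks of layers, the thresholds \eqref{eq:thr}, and the profile $\omega_2$ with its chaining analysis.

\section{Proofs of the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
There are two states, \emph{alive} and \emph{dead}, and $d-1$ actions. Let $\phi(\text{alive},a)=e_a$ and $\phi(\text{dead},a)=e_d$. The dead state is absorbing. The agent starts alive and survives layer $1$ with probability $4\epsilon$. At each of the layers $2,\dots,H-1$, it survives exactly when it plays the corresponding letter of a uniformly random key in $[d-1]^{H-2}$. The only reward is $1$ for being alive at layer $H$. Assumption~\ref{ass} holds.

A policy $\pi$ determines the law $q_\pi$ of the word that it plays as long as it sees the state alive. Its value is $4\epsilon q_\pi(\text{key})$. So $\pi$ is $\epsilon$-optimal only if $q_\pi(\text{key})\ge3/4$, and this holds for at most one key.

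Let $\ell=\lfloor(H-4)/K\rfloor$ and consider a modified run. In deployment $k$, an episode that survives the gate and the first $k\ell$ letters is \emph{flagged}, and it dies at its next transition. The real and modified runs can be coupled to agree unless a flag occurs. In the modified run, the data of the first $k$ deployments depend on the key only through its first $k\ell$ letters. The $k$-th policy is therefore independent of letters $(k-1)\ell+1,\dots,k\ell$, so each episode is flagged with probability at most $4\epsilon(d-1)^{-\ell}$. The output of the modified run is independent of the last two letters, so it is $\epsilon$-optimal with probability at most $1/4$. Hence $1/2\le1/4+4\epsilon KN(d-1)^{-\ell}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Put $m=d-2$, $H_0=\lfloor H/2\rfloor$ and $\eta=392\epsilon/(mHH_0)$, so that $m\eta\le1/(2H)$. There is an initial state $x$ with reward $0$ and an absorbing state $y$ with reward $1$. The actions are $a\in\{\pm1\}^m$, and
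\[
P_h(y|x,a)=1/H+\eta\langle\sigma_h,a\rangle,
\]
where $\sigma_h\in\{\pm1\}^m$ for $h\le H_0$ and $\sigma_h=0$ afterwards. Take $\phi(x,a)=(1/\sqrt2,a/\sqrt{2m},0)$ and $\phi(y,a)=e_d$. For $|F|\le1$ the vector
\[
w_h(F)=\Big(\sqrt2\big[(1-\tfrac1H)F(x)+\tfrac1HF(y)\big],\ \sqrt{2m}\,\eta\,(F(y)-F(x))\,\sigma_h,\ F(y)\Big)
\]
has squared norm at most $3+8m^2\eta^2\le d$. So Assumption~\ref{ass} holds.

Under any sequence of actions, the agent stays at $x$ throughout with probability at least $(1-\frac3{2H})^H\ge1/7$. Thus $V_{h+1}^*(y)-V_{h+1}^*(x)\ge H/14$ for $h\le H_0$. Let $\ell(\pi)$ be the expected Hamming distance between $(\sigma_h)_{h\le H_0}$ and the first $H_0$ actions that $\pi$ plays as long as it sees $x$. By the performance difference identity, the suboptimality of $\pi$ is at least $\frac17\cdot\frac H{14}\cdot2\eta\,\ell(\pi)$. An $\epsilon$-optimal policy therefore has $\ell(\pi)\le mH_0/8$. Since $\delta\le1/8$, the output satisfies $\EE\ell\le mH_0/4$ for every $\sigma$.

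Flipping one sign changes one Bernoulli transition per episode, by at most $16H\eta^2$ in KL divergence. The laws of the whole run thus differ by at most $k_0=16KNH\eta^2$. By Assouad's lemma \citep[Theorem 2.12]{tsybakov}, some $\sigma$ then has $\EE\ell\ge\frac{mH_0}2(1-\sqrt{k_0/2})$. Hence $k_0\ge1/2$, which gives $KN\ge1/(32H\eta^2)\gtrsim d^2H^3/\epsilon^2$.
\end{proof}

\section{Analysis of the First Phase and the Designs}\label{app:first}

From now on we assume \eqref{eq:burn}. We fix $c_T$ so large that $T>8H\Gamma$. This is possible because $\Gamma$ depends only logarithmically on $c_T$. The constant $c$ is chosen last.

\subsection{Algorithms}\label{app:alg}

\paragraph{Regression}
Let $\mathcal I=[-1/N,1+1/N]$ and define the loss
\[
\ell(q,y)=q-(y+2/N)\log(q+2/N),\qquad q\in\mathcal I,\ y\in[0,1].
\]
It is convex and $3N$-Lipschitz in $q$. Let $\mathcal W$ be the set of points of $d^{-1}N^{-2}\mathbb Z^d$ with norm at most $2\sqrt d$. Let $(\phi_i,s_i')_{i\le N}$ be the stored data of layer $h$. For $V:\mathcal S\to[0,1]$, the routine $\Fit_h(V)$ returns some $\hw\in\mathcal W$ such that $\phi_i^\top\hw\in\mathcal I$ for all $i$ and
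\begin{equation}\label{eq:fit}
\sum_i\ell(\phi_i^\top\hw,V(s_i'))\le\sum_i\ell(\phi_i^\top w_h(V),V(s_i'))+4.
\end{equation}
To find $\hw$, minimize the empirical loss to additive accuracy $1$ over the convex set
\[
\big\{w:\ \|w\|\le\tfrac32\sqrt d,\ \ -\tfrac1{2N}\le\phi_i^\top w\le1+\tfrac1{2N}\text{ for all }i\big\},
\]
which contains a neighborhood of $w_h(V)$, and round to $\mathcal W$. Rounding moves each prediction by at most $N^{-2}/2$, so it changes the total loss by at most $3$.

\paragraph{The solver}
Let $f_1,\dots,f_{\bar h}$ take values in $[0,R]$, where $\bar h$ is the last layer that carries a reward. $\Solve$ sets $\hQ_{\bar h}=f_{\bar h}$, and for $h=\bar h-1,\dots,1$ it sets
\[
\hQ_h(s,a)=f_h(s,a)+\kappa_h(s)\clip_{[0,(\bar h-h)R]}\Big(HR\,\phi(s,a)^\top\Fit_h\big(\hV_{h+1}/(HR)\big)\Big).
\]
Here $\hV_h(s)=\hQ_h(s,\widehat\pi_h(s))$. The policy $\widehat\pi$ is the supplied one if there is one. Otherwise it is greedy for $\hQ$ with a fixed tie-breaking rule, and it plays a fixed action after layer $\bar h$. The output is $\hV_1(s_1)$, together with $\widehat\pi$ in the greedy case. Only the data and truncations of layers $h<\bar h$ are used.

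\subsection{Function Classes}

Let $\mathcal M$ be the set of symmetric matrices $A$ with entries in $\gamma\lambda\mathbb Z$ and $\lambda I\preceq A\preceq(T+2)^2I$. If $\Design$ produces a matrix outside $\mathcal M$ or does not return within $T$ rounds, the algorithm gives up and deploys $\piG$ from then on. Lemma~\ref{lem:design} shows that this does not happen on the good event.

We have $\log|\mathcal M|\lesssim d^2\iota$ and $\log|\mathcal W|\lesssim d\iota$. A function passed to $\Fit$ is determined by a one-layer reward, a truncation, a vector in $\mathcal W$, and a decision rule that is greedy for a function of the same form. Each of these is specified by $O(1)$ elements of $\mathcal M$, $\mathcal W$, $[H]$ and $[d]$. (In the given-reward setting, $r$ is fixed in advance.) So all these functions lie in one deterministic class $\mathcal V$ of maps $\mathcal S\to[0,1]$ with $\log|\mathcal V|\lesssim d^2\iota$.

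\subsection{Concentration Bound}

\begin{lemma}[First-order regression]\label{lem:reg}
There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which the following holds for all $h<H$ and $V\in\mathcal V$. Let $u(s)=\max_a|\phi(s,a)^\top\Fit_h(V)-P_hV(s,a)|$. There is a function $\bar\rho:\mathcal S\to[0,1]$ with $\EE_{\nu_h}\bar\rho\lesssim d^2\iota/N$ such that, for all $s$ and all $\alpha\in(0,1]$,
\[
\min\{1,u(s)\}\le\alpha\max_aP_hV(s,a)+\frac{6D}{\alpha}\Big(\bar\rho(s)+\frac1N\Big).
\]
\end{lemma}

\begin{proof}
Condition on the deployments before the one that supplies layer $h$. The samples are then i.i.d., with $s\sim\nu_h$ and $a\sim\piG(s)$. Fix $V\in\mathcal V$ and $w\in\mathcal W$. Write $y=V(s')$, $p=P_hV(s,a)$, $q=\phi(s,a)^\top w$, $p_+=p+2/N$ and $q_+=q+2/N$. Define
\[
\rho(s,a)=\begin{cases}\min\{1,(\sqrt{q_+}-\sqrt{p_+})^2\},&q\in\mathcal I,\\1,&q\notin\mathcal I,\end{cases}
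\qquad
Z=\begin{cases}e^{-(\ell(q,y)-\ell(p,y))/2},&q\in\mathcal I,\\0,&q\notin\mathcal I.\end{cases}
\]
For $x>0$ we have $x^y\le1+y(x-1)$ and $x^{2/N}\le e^{2(x-1)/N}$. So $\EE[x^{y+2/N}|s,a]\le e^{p_+(x-1)}$. If $q\in\mathcal I$, the choice $x=\sqrt{q_+/p_+}$ gives
\[
\EE[Z|s,a]\le\exp\Big(-\frac{q_+-p_+}2+\sqrt{p_+q_+}-p_+\Big)=e^{-(\sqrt{q_+}-\sqrt{p_+})^2/2}\le1-\rho/3.
\]
The bound $\EE[Z|s,a]\le1-\rho/3$ is trivial if $q\notin\mathcal I$. Hence $\EE\prod_iZ_i\le e^{-N\EE\rho/3}$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
\[
\prod_iZ_i\le\frac{2H|\mathcal V||\mathcal W|}{\delta}\,e^{-N\EE\rho/3}\qquad\text{for all }h,V,w.
\]
This is the event $\mathcal E$. For $w=\Fit_h(V)$, \eqref{eq:fit} gives $\prod_iZ_i\ge e^{-2}$, so $\EE\rho\lesssim d^2\iota/N$. Put $\bar\rho(s)=\EE_{a\sim\piG(s)}\rho(s,a)$.

Now fix $s$ and let $\bar p=\max_ap_+$. If $\rho(s,a)<1$, then $(q-p)^2=\rho\,(\sqrt{q_+}+\sqrt{p_+})^2\le\rho\,(4\bar p+2u)$. If $\rho(s,a)=1$, then $(q-p)^2\le\rho u^2$. By \eqref{eq:G},
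\[
u^2\le D\bar\rho\,(4\bar p+2u+u^2).
\]
If $D\bar\rho\ge1/2$, the claim is trivial. Otherwise $u^2\le8D\bar\rho\bar p+4D\bar\rho u$, and so
\[
u\le\sqrt{8D\bar\rho\bar p}+4D\bar\rho\le\alpha\bar p+6D\bar\rho/\alpha.
\]
Since $\bar p=\max_aP_hV(s,a)+2/N$, the claim follows.
\end{proof}

\subsection{Bias Analysis}

The next lemma is standard. It also covers the original MDP, by taking $\kappa\equiv1$.

\begin{lemma}[Simulation]\label{lem:sim}
Let $\hV_h(s)=\hQ_h(s,\widehat\pi_h(s))$, with $\hV=0$ after the last layer. Put $e_h=\hQ_h-f_h-\kappa_hP_h\hV_{h+1}$ and $\Delta=\sup_\pi\sum_h\bE_\pi|e_h|$. Then $\bE_\pi|\hV_h-\bV_h^{\widehat\pi}|\le\Delta$ for all $\pi$ and $h$. If $\widehat\pi$ is greedy, then also $\bE_\pi|\hV_h-\bV_h^*|\le\Delta$.
\end{lemma}

\begin{proof}
Let $U_h=\max_a(|e_h|+\kappa_hP_hU_{h+1})$ be the optimal truncated value for the reward $|e|$. By backward induction, both differences are at most $U_h$ pointwise. Following $\pi$ until layer $h$ and then the maximizing policy shows that $\bE_\pi U_h\le\Delta$.
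\end{proof}

\begin{lemma}[Relative error of the solver]\label{lem:solve}
Suppose that $\mathcal E$ holds and that Condition~\ref{cond} holds for the layers $h<\bar h$. Then a call of $\Solve$ with last layer $\bar h$ and regression targets in $\mathcal V$ has
\[
\Delta\le\gamma\,(1+\bV^*(f)).
\]
In particular, its output is within this distance of $\bV^{\widehat\pi}(f)$, and in the greedy case also of $\bV^*(f)$.
\end{lemma}

\begin{proof}
The clipping interval contains $P_h\hV_{h+1}$ and has length at most $HR$. So Lemma~\ref{lem:reg} gives
\[
|e_h(s,a)|\le\alpha\,\kappa_h(s)\max_{a'}P_h\hV_{h+1}(s,a')+\frac{6DHR}{\alpha}\Big(\bar\rho_h(s)+\frac1N\Big).
\]
Apply $\bE_\pi$. The first term becomes $\alpha\bE_{\pi'}\hV_{h+1}$, where $\pi'$ follows $\pi$ and plays the maximizing action at layer $h$. By Lemma~\ref{lem:sim} and $f\ge0$,
\[
\bE_{\pi'}\hV_{h+1}\le\bE_{\pi'}\bV_{h+1}^*+\Delta\le\bV^*(f)+\Delta.
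\]
Condition~\ref{cond} bounds the second term. Summing over $h$ with $\alpha=\gamma/(2H)$ gives
\[
\Delta\le\frac\gamma2(\bV^*(f)+\Delta)+O\Big(\frac{H^3RDC\,d^2\iota}{\gamma N}\Big).
\]
By \eqref{eq:par}, $H^3RDCd^2\iota/\gamma^2\lesssim d^{L+7}H^8\iota^4/\epsilon$. So \eqref{eq:burn} makes the last term at most $\gamma/2$. Rearranging proves the bound. The last sentence is Lemma~\ref{lem:sim} at $h=1$.
\end{proof}

\subsection{Guarantees for the Designs}

For a run of $\Design$, define
\[
B_{\tau,h}=\frac{\one\{h\in J_\tau\}}{v_\tau}\,\bE_{\pi_\tau}\Big[\omega\big(\|\phi_h\|_{A_{\tau,h}^{-1}}\big)\phi_h\phi_h^\top\Big],\qquad S_h=\sum_{\tau\le t}B_{\tau,h}.
\]

\begin{lemma}[Design]\label{lem:design}
Suppose that $\mathcal E$ holds and that Condition~\ref{cond} holds for the layers below $\max J$. If thresholds are supplied, suppose that $\vartheta_h(\pi_\tau)\ge0$ and $\sum_h\vartheta_h(\pi_\tau)\le1/4$ whenever they are evaluated. Then all matrices stay in $\mathcal M$, the routine returns with $t\le8|J|\Gamma$, and the following hold for $h\in J$.
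\begin{enumerate}
\item[(i)] $A_{\tau,h}\preceq A_h$ for all $\tau$, and $\frac12A_h-\lambda I\preceq S_h\preceq A_h$.
\item[(ii)] $\sum_{j\in J}\bE_\pi\,g(\|\phi_j\|_{A_j^{-1}})\le3$ for every policy $\pi$.
\item[(iii)] With thresholds, $\sum_{\tau\le t}\one\{h\in J_\tau\}\vartheta_h(\pi_\tau)\le2\Gamma+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We argue by induction on $\tau$. Suppose that the current matrices lie in $\mathcal M$, so that Lemma~\ref{lem:solve} applies. Note that $\gamma\le1/8$. If $v_\tau\le2$, then $\bV^*(f)\le(2+\gamma)/(1-\gamma)\le3$, which is (ii).

\emph{One update.} Suppose $v_\tau>2$. Then $1+\bV^*(f)\le(1+v_\tau)/(1-\gamma)\le2v_\tau$. Since $0\le u^\top G_hu\le f_h$, each quadratic form is estimated to within $2\gamma v_\tau$. Put $M_h=\bE_{\pi_\tau}G_h/v_\tau$ and $m_{\tau,h}=\tr M_h$. The diagonal entries of $\widehat G_h/v_\tau-M_h$ are at most $2\gamma$ in absolute value, and the others at most $4\gamma$. Hence
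\begin{equation}\label{eq:acc}
\|\widehat G_h/v_\tau-M_h\|\le4d\gamma,\qquad
|\tr\widehat G_h/v_\tau-m_{\tau,h}|\le2d\gamma,\qquad
\sum_{h\in J}m_{\tau,h}=\frac{\bV^{\pi_\tau}(f)}{v_\tau}\in\Big[\frac34,\frac54\Big].
\end{equation}
The rounding error has norm at most $d\gamma\lambda$, and $\lambda I\preceq A_{\tau,h}$. For $h\in J_\tau$ we have $B_{\tau,h}=A_{\tau,h}^{1/2}M_hA_{\tau,h}^{1/2}$. Therefore, for all $h\in J$,
\begin{equation}\label{eq:step}
A_{\tau,h}+B_{\tau,h}\preceq A_{\tau+1,h}\preceq A_{\tau,h}+B_{\tau,h}+10d\gamma A_{\tau,h}.
\end{equation}

\emph{Accumulation.} By \eqref{eq:step} the matrices increase. Summing \eqref{eq:step} and using $10d\gamma T=1/2$ gives
\[
\sum_{\tau'\le\tau}B_{\tau',h}\preceq A_{\tau+1,h}\preceq2\lambda I+2\sum_{\tau'\le\tau}B_{\tau',h}.
\]
This yields (i). Let $y=\|A_{\tau+1,h}\|^{1/2}$. Both profiles satisfy $\omega(x)\le1+1/x$, and $\|\phi\|_{A_{\tau',h}^{-1}}\ge\|\phi\|/y$. So $\|B_{\tau',h}\|\le(1+y)/2$ and $y^2\le2+T(1+y)$. This forces $y\le T+2$, and hence $A_{\tau+1,h}\in\mathcal M$.

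\emph{Termination.} For $h\in J_\tau$, \eqref{eq:step} shows that $\log\det A_h$ increases by at least
\[
\log\det(I+M_h)\ge\log(1+m_{\tau,h})\ge m_{\tau,h}/2.
\]
Its total increase within $\mathcal M$ is at most $\Gamma$. Thus
\begin{equation}\label{eq:pot}
\sum_\tau\one\{h\in J_\tau\}\,m_{\tau,h}\le2\Gamma.
\end{equation}
By \eqref{eq:acc}, $\sum_{h\in J\setminus J_\tau}m_{\tau,h}\le1/4+2d\gamma H\le1/2$, so $\sum_{h\in J_\tau}m_{\tau,h}\ge1/4$. There are therefore at most $8|J|\Gamma$ updating rounds, which is fewer than $T$. Finally, $\vartheta_h(\pi_\tau)\le m_{\tau,h}+2d\gamma$ for $h\in J_\tau$, so \eqref{eq:pot} gives (iii).
\end{proof}

\begin{lemma}[Coverage]\label{lem:cover}
On $\mathcal E$, Condition~\ref{cond} holds for all $h<H$. Moreover, $\PP_\pi(\chi_H=0)\le3H/R$ for every policy $\pi$.
\end{lemma}

\begin{proof}
We use induction on the blocks. We first show that the first layer $h$ of a block satisfies
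\begin{equation}\label{eq:start}
\bE_\pi F(s_h)\le24\Gamma\,(\EE_{\nu_h}F+1/N).
\end{equation}
For $h=1$ this is trivial. Let $h=j+1$ with $j=kL$. By the induction hypothesis, Lemma~\ref{lem:design} applies to $\Design(\{j\},\omega_1)$, for which $g(x)=\min\{x,R\}$. Let $A=A_j$ and $w=w_j(F)$, so that $\phi^\top w=P_jF\ge0$. With $x=\|\phi\|_{A_{\tau,j}^{-1}}$ we have $\phi^\top w\le x\|w\|_A$. Hence $\omega_1(x)(\phi^\top w)^2\le\|w\|_A\,\phi^\top w$. Part (i) now gives
\[
\|w\|_A^2\le2\lambda\|w\|^2+2w^\top S_jw\le2\lambda\|w\|^2+\|w\|_A\sum_{\tau\le t}\EE_{\pi_\tau}F(s_{j+1}).
\]
We also have $\sqrt\lambda\|w\|\le\|w\|_A$ and $2\sqrt\lambda\|w\|\le1/N$. It follows that $\|w\|_A\le1/N+t\,\EE_{\nu_h}F$. If $\kappa_j(s)=1$, then $\|\phi\|_{A^{-1}}=g(\|\phi\|_{A^{-1}})$ for every action. So part (ii) gives
\[
\bE_\pi F(s_h)=\bE_\pi[\kappa_j\,\phi_j^\top w]\le3\|w\|_A.
\]
Since $t\le8\Gamma$, this proves \eqref{eq:start}.

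Next let $h$ and $h+1$ lie in the same block, and put $F'(s)=\EE_{a\sim\piG(s)}P_hF(s,a)\in[0,1]$. By \eqref{eq:G1}, $\bE_\pi F(s_{h+1})\le D\,\bE_\pi F'(s_h)$. Also $\EE_{\nu_h}F'=\EE_{\nu_{h+1}}F$. Applying this at most $L-1$ times proves the condition for the whole block.

For the last claim, fix a truncation layer $j$. Apply (ii) to the policy that follows $\pi$ and, at layer $j$, plays the action maximizing $\|\phi\|_{A_j^{-1}}$. This gives $R\,\bE_\pi\one\{\kappa_j(s_j)=0\}\le3$. Now sum over $j$.
\end{proof}

\begin{lemma}[Variances and thresholds]\label{lem:var}
For every admissible reward and every policy $\pi$,
\[
\sum_{h<H}\EE_\pi\Var_hV_{h+1}^*\le H^2.
\]
On $\mathcal E$, in the given-reward setting, every threshold that is evaluated satisfies
\[
\EE_\pi\Var_hV_{h+1}^*\le12H^2\,\vartheta_h(\pi),\qquad\sum_{h<H}\vartheta_h(\pi)\le\tfrac14.
\]
\end{lemma}

\begin{proof}
Put $Y_h=H-V_h^*\in[0,H]$ and $y_h=\EE_\pi Y_h(s_h)^2$. Rewards are nonnegative, so $P_hY_{h+1}(s,a)\ge Y_h(s)$ for every action. Hence
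\begin{equation}\label{eq:tele}
\EE_\pi\Var_hV_{h+1}^*=y_{h+1}-\EE_\pi(P_hY_{h+1})^2\le y_{h+1}-y_h.
\end{equation}
Telescoping gives the first claim.

By Lemmas~\ref{lem:sim}, \ref{lem:solve} and~\ref{lem:cover}, $\bE_\pi|V_h^{\rm ref}-\bV_h^*|\le\gamma(1+H)$. Apply the last claim of Lemma~\ref{lem:cover} to $\pi$ followed by an optimal policy from layer $h$. This gives $\bE_\pi|V_h^*-\bV_h^*|\le3H^2/R$. We now add the error of $\Solve$, the error from replacing $V^{\rm ref}$ by $V^*$, and the truncated mass:
\[
|\widehat y_h(\pi)-y_h|\le\gamma(1+H^2)+2H\Big(\gamma(1+H)+\frac{3H^2}R\Big)+\frac{3H^3}R\le6\gamma H^2+1\le H.
\]
Together with \eqref{eq:thr} and \eqref{eq:tele}, this proves the first inequality for the thresholds. Their sum telescopes to at most $(H^2+2H+2H(H-1))/(12H^2)=1/4$.
\end{proof}

\section{Analysis of the Second Phase}\label{app:second}

We condition on a first phase for which $\mathcal E$ holds. By Lemmas~\ref{lem:cover} and~\ref{lem:var}, Lemma~\ref{lem:design} applies to the design in line~\ref{line:final} of Algorithm~\ref{alg:main}. In particular $t\lesssim dH\iota$. The $n$ second-phase episodes are i.i.d., and $\EE$ denotes expectation under their law, including the index $\tau$. Below we use at most four events, each of which fails with probability at most $\delta/8$.

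Put $z_h=A_h^{-1/2}\phi_h$. Since $t\,\EE[W_h\phi_h\phi_h^\top]=S_h$, Lemma~\ref{lem:design}(i) gives
\begin{equation}\label{eq:basic}
\|z_h\|\le\|\phi_h\|_{A_{\tau,h}^{-1}},\qquad W_h\|z_h\|^2\le R,\qquad t\,\EE[W_hz_hz_h^\top]\preceq I.
\end{equation}
Let $\widetilde W_h$ be a weight determined by $\tau$ and the trajectory up to $a_h$. Define the noise vector
\[
\xi_h(\widetilde W,U)=\frac tn\sum_{i=1}^n\widetilde W_h^i\,z_h^i\,\big(U(s_{h+1}^i)-P_hU(s_h^i,a_h^i)\big).
\]
It is linear in each of its two arguments.

\subsection{Technical Lemmas}

We use two standard inequalities. The first follows from \citet{bousquet}, applied to linear functionals of norm one. The second is the matrix Bernstein inequality \citep[Theorem 6.1.1]{tropp}.

\begin{lemma}\label{lem:conc}
Let $X,X_1,\dots,X_n$ be i.i.d.\ and let $x>0$.
\begin{enumerate}
\item[(a)] Let $X$ be a centered random vector with $\|X\|\le b$ and covariance $\Sigma$. With probability at least $1-e^{-x}$,
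\[
\Big\|\frac1n\sum_iX_i\Big\|\lesssim\sqrt{\frac{\tr\Sigma}n}+\sqrt{\frac{\|\Sigma\|x}n}+\frac{bx}n.
\]
\item[(b)] Let $X$ be a $d\times d$ matrix with $0\preceq X\preceq bI$ and $\EE X\preceq I$. With probability at least $1-2de^{-x}$, we have $\|\frac1n\sum_iX_i-\EE X\|\lesssim\sqrt{bx/n}+bx/n$.
\end{enumerate}
\end{lemma}

As in the proof of Lemma~\ref{lem:design}, $\|W_h\phi_h\|\le T+3$. So the vectors in \eqref{eq:plan} satisfy $\|\hw_h\|\le HT(T+3)/\lambda$. Let $\mathcal U$ be the class of all $[0,H]$-valued functions of the form
\[
s\mapsto\max_a\big\{\phi(s,a)^\top\theta+\clip_{[0,H-h]}(\phi(s,a)^\top w)\big\},
\]
with $h\in[H]$, $\|\theta\|\le\sqrt d$ and $\|w\|\le HT(T+3)/\lambda$. For every admissible reward, $\mathcal U$ contains $V_h^*$ and the function $\hV_h$ of \eqref{eq:plan}. It has a $1/n$-net in the supremum norm of log-cardinality $O(d\iota)$.

\begin{lemma}[Differences]\label{lem:diff}
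Suppose that $\|\widetilde W_hz_h\|\le b$. With probability at least $1-\delta/8$, for all $h<H$ and $U,U'\in\mathcal U$,
\[
\|\xi_h(\widetilde W,U-U')\|\lesssim tb\,\Big(\sqrt{\frac{dH\iota\;\EE|U-U'|(s_{h+1})}n}+\frac{dH\iota}n\Big).
\]
\end{lemma}

\begin{proof}
A summand has norm at most $2tbH$ and second moment at most $t^2b^2H\,\EE|U-U'|$. Apply Lemma~\ref{lem:conc}(a) with $x=O(d\iota)$ to all pairs of net points. Passing to the net changes $\xi_h$ by at most $4tb/n$ and $\EE|U-U'|$ by at most $2/n$.
\end{proof}

Let $\mathcal V^*$ be the set of sequences $(V_h^*(\cdot;r))_{h\in[H]}$ with $r$ admissible. We give it the metric $\max_h\|V_h-V_h'\|_\infty$.

\begin{lemma}[Entropy of optimal value sequences]\label{lem:entropy}
For $1/(2n)\le u\le H$, the set $\mathcal V^*$ contains a $u$-net of itself of log-cardinality $O(dH\iota/u)$.
\end{lemma}

\begin{proof}
Let $j=\max\{1,\lfloor u/2\rfloor\}\ge u/4$. Call the layers $H,H-j,H-2j,\dots$ checkpoints. There are at most $5H/u$ of them. We have $V_h^*=\max_a\phi^\top(\theta_h+w_h(V_{h+1}^*))$, and the vector in this formula has norm at most $H\sqrt d$. Partition that ball into $e^{O(d\iota)}$ cells of diameter $1/(2n)$. Group the rewards by their cells at all checkpoints, and choose one reward from each group.

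Within a group, the value functions differ by at most $1/(2n)$ at each checkpoint. Rewards lie in $[0,1]$, so one step of backward induction increases the distance by at most $1$. Every layer is at most $j-1$ steps before a checkpoint. A group therefore has diameter at most $j-1+1/(2n)\le u$.
\end{proof}

\begin{lemma}[Chaining over rewards]\label{lem:chain}
Suppose that $0\le\widetilde W_h\le\min\{W_h,\sqrt H\}$ and $\|\widetilde W_hz_h\|\le H^{-1/4}$. With probability at least $1-\delta/8$,
\[
\sup_{V\in\mathcal V^*}\Big(\sum_{h<H}\|\xi_h(\widetilde W,V_{h+1})\|^2\Big)^{1/2}\lesssim\frac{dH^{7/4}\iota^2}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
Let $\Xi(V)\in\mathbb R^{d(H-1)}$ be the concatenation of the vectors $\xi_h(\widetilde W,V_{h+1})$. Fix $V,V'\in\mathcal V^*$ at distance at most $u$. Then $\Xi(V-V')$ is an average of $n$ i.i.d.\ centered vectors of norm at most $2tH^{1/4}u$. The blocks of one summand form a martingale difference sequence, so its covariance $\Sigma$ is block diagonal. From $\widetilde W_h^2\le\sqrt H\,W_h$, \eqref{eq:basic} and Lemma~\ref{lem:var},
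\[
\|\Sigma\|\le t\sqrt H\,u^2,\qquad
\tr\Sigma\le\frac{t^2}{\sqrt H}\sum_{h<H}\EE\Var_h(V_{h+1}-V_{h+1}')\le4t^2H^{3/2}.
\]

Let $u_k=H2^{-k}$ for $0\le k\le k_1=\lceil\log_2(Hn)\rceil$. For $k\ge1$ let $\mathcal N_k$ be the $u_k$-net of Lemma~\ref{lem:entropy}. Let $\mathcal N_0=\{0\}$, which corresponds to the zero reward. These nets do not depend on the data. Apply Lemma~\ref{lem:conc}(a) with $x=O(dH\iota/u_k)$ to all pairs in $\mathcal N_k\times\mathcal N_{k-1}$ at distance at most $3u_k$. With probability at least $1-\delta/8$, all such pairs at all levels satisfy
\[
\|\Xi(V-V')\|\lesssim\frac{tH^{3/4}}{\sqrt n}+\sqrt{\frac{tH^{3/2}u_k\,d\iota}n}+\frac{tH^{5/4}d\iota}n\lesssim\frac{dH^{7/4}\iota}{\sqrt n}.
\]
The last step uses $t\lesssim dH\iota$, $u_k\le H$ and $n\ge d^2H\iota^2$. Every $V\in\mathcal V^*$ is a sum of $k_1\lesssim\iota$ such differences and a remainder of supremum norm at most $1/n$. The remainder contributes at most $2tH^{1/4}/n$.
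\end{proof}

\subsection{Main Theorem and Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are at most $K_1$ blocks, so at most $K$ policies are deployed. The algorithm runs at most $H$ designs of at most $T$ rounds each. A round makes $O(d^2H)$ calls to $\Solve$, and a call solves at most $H$ convex programs in dimension $d$. This gives the bound on computation.

Let $r$ be admissible, and let $\hQ$ and $\hV$ be given by \eqref{eq:plan}. Put
\[
e_h=\hQ_h-r_h-P_h\hV_{h+1},\qquad\Delta=\sup_\pi\sum_{h<H}\EE_\pi|e_h|\le H^2.
\]
Apply Lemma~\ref{lem:sim} to the original MDP. It shows that the output is $2\Delta$-optimal and that $\EE|\hV_h-V_h^*|(s_h)\le\Delta$ for all $h$. It suffices to prove $\Delta\le\epsilon/2$.

\paragraph{Step 1: Reduction to the noise vectors}
Apply Lemma~\ref{lem:conc}(b) to $tW_hz_hz_h^\top$ with $b=tR$. By \eqref{eq:burn}, $n$ exceeds a large multiple of $tRd\iota$. So with probability at least $1-\delta/8$, for all $h<H$,
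\[
\Lambda_h\succeq\lambda I+S_h-\tfrac14A_h\succeq\tfrac14A_h.
\]
Let $w=w_h(\hV_{h+1})$. Then $\hw_h-w=\Lambda_h^{-1}\big(A_h^{1/2}\xi_h(W,\hV_{h+1})-\lambda w\big)$ and $\sqrt\lambda\|w\|\le H/N$. Therefore
\[
|e_h(s_h,a_h)|\le\min\Big\{H,\ 4\|z_h\|\big(\|\xi_h(W,\hV_{h+1})\|+H/N\big)\Big\}.
\]
Define $\beta_h(\pi)=\bE_\pi\big[\|z_h\|\one\{g(\|z_h\|)<R\}\big]$. By Lemma~\ref{lem:cover}, the events $\{\chi_h=0\}$ contribute at most $3H^3/R$ to $\sum_h\EE_\pi|e_h|$. By Lemma~\ref{lem:design}(ii), the events $\{\chi_h=1,\ g(\|z_h\|)=R\}$ contribute at most $3H/R$. Hence
\begin{equation}\label{eq:master}
\Delta\le\frac\epsilon8+4\sup_\pi\sum_{h<H}\beta_h(\pi)\Big(\|\xi_h(W,\hV_{h+1})\|+\frac HN\Big).
\end{equation}
Below we write $\zeta=t\big(\sqrt{dH\iota\Delta/n}+dH\iota/n\big)$.

\paragraph{Step 2: The given-reward setting}
Here $g(x)=\min\{x,R\}$. Lemma~\ref{lem:design}(ii) gives $\sum_h\beta_h(\pi)\le3$. By \eqref{eq:W} and \eqref{eq:basic}, $\|W_hz_h\|\le\one\{h\in J_\tau\}$. A summand of $\xi_h(W,V_{h+1}^*)$ thus has norm at most $tH$. By Lemmas~\ref{lem:var} and~\ref{lem:design}(iii), its second moment is at most
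\[
t\sum_{\tau\le t}\one\{h\in J_\tau\}\,\EE_{\pi_\tau}\Var_hV_{h+1}^*\le12tH^2(2\Gamma+1)\lesssim d^2H^3\iota^2.
\]
The function $V^*$ is fixed. So Lemma~\ref{lem:conc}(a) with $x=O(\iota)$ gives, with probability at least $1-\delta/8$,
\[
\|\xi_h(W,V_{h+1}^*)\|\lesssim\sqrt{d^2H^3\iota^3/n}+tH\iota/n\qquad\text{for all }h<H.
\]
Lemma~\ref{lem:diff} with $b=1$ gives $\|\xi_h(W,\hV_{h+1}-V_{h+1}^*)\|\lesssim\zeta$. Substituting into \eqref{eq:master},
\begin{equation}\label{eq:given}
\Delta\le\frac\epsilon8+O\Big(\sqrt{\frac{d^2H^3\iota^3}n}+\zeta+\frac HN\Big).
\end{equation}

\paragraph{Step 3: The reward-free setting}
If $g(x)<R$, then $g(x)=x^2+\min\{\sqrt Hx^2,H^{-1/4}x\}$. In that case $x^2\le g(x)$ and $x\le H^{-3/4}+H^{1/4}g(x)$. Lemma~\ref{lem:design}(ii) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:beta}
\sum_h\beta_h(\pi)\le4H^{1/4},\qquad\sum_h\beta_h(\pi)^2\le3.
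\end{equation}
Split $\omega_2=\omega'+\omega''$ with $\omega'(x)=\min\{1,R/x^2\}$. Then $0\le\omega''(x)\le\min\{\sqrt H,H^{-1/4}/x\}$. Let $W=W'+W''$ be the corresponding split of \eqref{eq:W}.

For the first part, $W_h'\le1$ and $\|W_h'z_h\|\le\sqrt R$. For $U\in\mathcal U$, a summand of $\xi_h(W',U)$ has norm at most $tH\sqrt R$. By \eqref{eq:basic}, its covariance is at most $tH^2I$. Apply Lemma~\ref{lem:conc}(a) with $x=O(d\iota)$ on the net of $\mathcal U$; passing to the net costs at most $2t\sqrt R/n$. With probability at least $1-\delta/8$, for all $h<H$,
\[
\sup_{U\in\mathcal U}\|\xi_h(W',U)\|\lesssim H\sqrt{\frac{td\iota}n}+\frac{tH\sqrt R\,d\iota}n\lesssim\frac{dH^{3/2}\iota}{\sqrt n},
\]
where we used $n\ge tRd\iota$. By the first inequality in \eqref{eq:beta}, this part contributes $O(dH^{7/4}\iota/\sqrt n)$ to \eqref{eq:master}.

The weights $W''$ satisfy the hypotheses of Lemma~\ref{lem:chain}, and those of Lemma~\ref{lem:diff} with $b=H^{-1/4}$. Writing $\hV=V^*+(\hV-V^*)$, we obtain
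\[
\Big(\sum_{h<H}\|\xi_h(W'',\hV_{h+1})\|^2\Big)^{1/2}\lesssim\frac{dH^{7/4}\iota^2}{\sqrt n}+H^{1/4}\zeta.
\]
We combine this with the second inequality in \eqref{eq:beta} by Cauchy--Schwarz. Then \eqref{eq:master} becomes
\begin{equation}\label{eq:free}
\Delta\le\frac\epsilon8+O\Big(\sqrt{\frac{d^2H^{7/2}\iota^4}n}+H^{1/4}\zeta+\frac{H^{5/4}}N\Big).
\end{equation}
Neither $\mathcal E$ nor the events of Steps 1 and 3 depend on the reward. So \eqref{eq:free} holds for all admissible rewards simultaneously.

\paragraph{Step 4: Conclusion}
For any absolute constant $c'$, the AM--GM inequality and $t\lesssim dH\iota$ give
\[
c'H^{1/4}\zeta\le\Delta/2+O(d^3H^{7/2}\iota^3/n).
\]
Insert this into \eqref{eq:given} or \eqref{eq:free} and move $\Delta/2$ to the left. For $c$ large enough, the hypothesis on $n=K_2N$ makes the leading term at most $\epsilon/16$. By \eqref{eq:burn} and $n\ge N$, the terms of order $1/n$ and $1/N$ total at most $\epsilon/16$. Thus $\Delta/2\le\epsilon/4$, as required. The total failure probability is at most $\delta/2+4\cdot\delta/8=\delta$.
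\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
The hypotheses imply that $\log_dN\to\infty$ and $H/\log_dN\to\infty$. Let $\iota_0=\log(dH^2N/(\epsilon\delta))$ and
\[
L_0=\Big\lfloor\log_d\frac{N\epsilon}{cH^8\iota_0^4}\Big\rfloor-7=(1-o(1))\log_dN.
\]
Take $K_1=\lceil(H-1)/L_0\rceil$ and $K_2=1$. Eventually $K\le H$, $\iota\le\iota_0$, $L\le L_0$ and $N\ge c\,d^2H^{7/2}\iota_0^4/\epsilon^2$. So Theorem~\ref{thm:main}(a) gives $K^*\le(1+o(1))H/\log_dN$, and in particular $K^*\le H$. Theorem~\ref{thm:lower}(a) then gives
\[
\frac{H-4}{K^*}\le1+\log_{d-1}(4HN)=(1+o(1))\log_dN,
\]
which is the matching lower bound.
\end{proof}

\end{document}
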